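# Planar Discrete Random Sets: A Locality Theorem for Noisy Stationary Fields under an Area Law, plus Germ Recovery at Every Intensity for the Bounded Radial Boolean Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of germs and grains from a binary image generated by a stationary discrete Boolean model on $\mathbb Z^2$ with bounded radial grains. At every intensity in $(0,1)$, we show that the image within distance $r$ of a pixel determines the posterior law of the nearby grains up to an expected error $O((\log\log r)^{-1/4})$. The same bound holds if all the true grains beyond distance $r$ are disclosed. In this sense, the posterior has no phase transition.

The result follows from a theorem on stationary, finite-valued planar fields whose mutual information obeys an area law. The field is observed through a memoryless channel whose output laws are linearly independent and share a common component. This theorem also proves the stationary planar case of a conjecture of Rebeschini and van Handel. We construct fields showing that it fails in dimensions three and higher, and in the plane if the area law is relaxed by any power.

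**Keywords:** Discrete Random Sets, Boolean Model, Bayesian Decision Theory, Hidden Markov Random Fields, Phase Transition

## 1 Introduction

A Boolean random set is the union of independent random grains, placed at random points called germs. One observes the union, but one would often like to know the particles that produced it. Sidiropoulos, Baras and Berenstein [12] developed a lattice version of this model. They noted that recovering the germs and radii is an ill-posed problem, and used the Morphological Skeleton, a local operator, to select one explanation of the image.

This raises the question of whether a local operator can be nearly optimal. When grains overlap heavily, the explanation of one part of a clump constrains the explanation of the next, and these constraints might propagate over arbitrary distances. The posterior law can be simulated exactly [7, 8], but this does not reveal the range of its dependence.

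The concern is a real one. Rebeschini and van Handel [10] showed that conditioning on local observations can create a phase transition, even when the hidden variables are independent. They conjectured that this cannot happen for a mixing binary Markov field observed through independent bit flips, and proved this for monotone fields. El Alaoui and Montanari [4] proved that local algorithms are optimal for a class of estimation problems on amenable graphs. They reveal an additional random fraction of the hidden labels, and their result holds for almost every value of that fraction.

We show that, in the plane, no exceptional parameter values occur, and the Boolean model needs no additional labels. Section 2 proves a general theorem for stationary fields under an area law. Section 3 applies it to Boolean models with bounded grains. Section 4 gives the consequences for inference, and shows that the general theorem is specific to dimensions below three.

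## 2 Noisy random field fundamentals

Let $B_r=\{-r,\dots,r\}^2$ and $B_r(z)=z+B_r$. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $\|\cdot\|$ for total variation distance. All $\sigma$-algebras are understood modulo null sets. For $r\ge3$, put
$$\varepsilon(r)=(\log\log r)^{-1/4}.$$

**Definition 1** *A stationary, finite-valued random field $U=(U_z)_{z\in\mathbb Z^2}$ obeys an **area law** with constant $\kappa$ if*
$$\mathsf I(U_{B_L};U_{B_L^c})\le\kappa L,\qquad L=1,2,\dots$$

The terminology, and the first part of the next lemma, are standard [13].

**Lemma 1** *Every stationary, finite-valued Markov field of finite range obeys an area law. If $U$ obeys an area law, then so does $U'_z=F(U_{\ell z+B_b})$, for any function $F$ and integers $\ell\ge1$, $b\ge0$. The new constant depends only on $\kappa,\ell,b$ and the alphabet size.*

**Proof:** For a Markov field, the inside and outside of $B_L$ are conditionally independent given a frame of $O(L)$ sites. Their mutual information is at most the entropy of this frame.

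For the second statement, let $M=\ell L+b$, and let $J$ consist of the outermost $2b$ layers of $B_M$. Then $U'_{B_L}$ is a function of $U_{B_M}$, and $U'_{B_L^c}$ is a function of $(U_{B_M^c},U_J)$. Their mutual information is at most $\kappa M+\mathsf H(U_J)=O(L)$. $\square$

**Definition 2** *Let $W(\cdot\mid s)$ be a channel from a finite set to a standard Borel space. It is **admissible** if the following conditions hold.*

*(A1) There are $\alpha\in(0,1)$ and a probability measure $\mu$ such that $W(\cdot\mid s)\ge\alpha\mu$ for all $s$.*

*(A2) The measures $W(\cdot\mid s)$ are linearly independent.*

Examples include bit flips with probability in $(0,1/2)$, erasures with probability in $(0,1)$, and Gaussian noise added to distinct gray levels.

Throughout this section, $U$ obeys an area law, and $S_z$ and $C_z$ are fixed functions of $U_z$. Given $U$, the variables $Y_z$ are independent, with laws $W(\cdot\mid S_z)$. The observation at $z$ is
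$$O_z=(C_z,Y_z).$$
The noiseless part $C_z$ may be absent. It will be needed for the Boolean model.

We first show that sparse additional corruption can be hidden in the existing noise.

**Lemma 2** *Assume (A1). Let $E$ be a random set of sites, independent of $(U,Y)$, such that $P(F\subseteq E)\le\theta^{|F|}$ for all finite $F$. Obtain $\tilde Y$ from $Y$ by replacing its entries in $E$ with independent samples from $\mu$.*

*If $D$ is finite and $z\notin D$, then the law of $(U,Y_z,\tilde Y_D)$ has a density $\varrho$ with respect to that of $(U,Y_z,Y_D)$, and*
$$\mathbb E\varrho^2\le\exp(|D|\theta^2/\alpha).$$

**Proof:** Write $W=\alpha\mu+(1-\alpha)W'$. Generate $Y$ using i.i.d. Bernoulli$(\alpha)$ switches $\eta_x$, independent of $U$. Use $\mu$ when $\eta_x=1$, and $W'$ otherwise.

Passing to $\tilde Y$ amounts to turning on the switches in $E$. The resulting law of $\eta_D$ has density
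$$\varrho_0(\eta)=\mathbb E_E\left[\alpha^{-|E\cap D|}\,1\{\eta=1\text{ on }E\cap D\}\right].$$
If $E'$ is an independent copy of $E$, then
$$\mathbb E\varrho_0^2=\mathbb E\,\alpha^{-|E\cap E'\cap D|}
=\sum_{F\subseteq D}(\alpha^{-1}-1)^{|F|}P(F\subseteq E)^2
\le(1+\theta^2/\alpha)^{|D|}.$$
Finally, $\varrho$ is a conditional expectation of $\varrho_0$. $\square$

**Proposition 1** *Assume (A1), and let $T_z=\phi(Y_z)$ take at most $q$ values, where $q\ge2$. Then, for $r\ge3$,*
$$g(r):=\mathsf I\big(T_0;U_{B_r^c}\mid C_{B_r},Y_{B_r\setminus\{0\}}\big)
\le\frac{c}{\sqrt{\log\log r}},$$
*where $c$ depends only on $\kappa,\alpha,q$.*

**Proof:**

*Two predictors:* For a finite set $\Lambda\ni z$, let $\pi_{z,\Lambda}$ be the conditional law of $T_z$ given
$$(C_\Lambda,\ Y_{\Lambda\setminus\{z\}},\ U_{\Lambda^c}).$$
Fix a version which is a measurable function of these variables.

Given $U_{\Lambda^c}$, the observations outside $\Lambda$ are independent of everything inside. Hence $\pi_{z,\Lambda}$ is also the conditional law given $\sigma(C,Y_{\{z\}^c},U_{\Lambda^c})$, and this $\sigma$-algebra decreases as $\Lambda$ grows. Put
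$$f(r)=\mathsf H(T_0\mid C_{B_r},Y_{B_r\setminus\{0\}}),\qquad
w(r)=\mathsf H(T_0\mid C_{B_r},Y_{B_r\setminus\{0\}},U_{B_r^c}).$$
Then $f$ is nonincreasing, $w$ is nondecreasing, $0\le w\le f\le\log q$, and $g=f-w$.

Fix integers $A\ge2/\alpha$ and $r\ge1$, and set
$$L=A^3r,\qquad \Lambda=B_L,\qquad \Delta=w(2L)-w(r).$$
If $z\in B_{L-r}$, then $B_r(z)\subseteq\Lambda\subseteq B_{2L}(z)$. Stationarity and Pinsker's inequality give
$$\mathbb E\|\pi_{z,B_r(z)}-\pi_{z,\Lambda}\|^2\le\Delta. \tag{1}$$

*The information available from outside:* Let $z_1,\dots,z_{AL}$ be distinct sites of $\Lambda$, and let $E_j=\{z_1,\dots,z_j\}$. By data processing and the chain rule,
$$\kappa L\ge\mathsf I(U_{\Lambda^c};O_\Lambda)
\ge\sum_{j=1}^{AL}\mathsf I\big(U_{\Lambda^c};T_{z_j}\mid C_\Lambda,Y_{\Lambda\setminus E_j}\big).$$
Since $\Lambda\subseteq B_{2L}(z_j)$, it follows that
$$\kappa L\ge\sum_{j=1}^{AL}\big(f(2L)-h_j\big),\qquad
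h_j:=\mathsf H\big(T_{z_j}\mid C_\Lambda,Y_{\Lambda\setminus E_j},U_{\Lambda^c}\big). \tag{2}$$
We choose the sequence of sites uniformly at random, and show that the average of $h_j$ is not much larger than $w(r)$.

*Filling in the missing observations:* Condition on $z_j=z\in B_{L-r}$. The set $E=E_{j-1}$ is then a uniform $(j-1)$-subset of $\Lambda\setminus\{z\}$. It satisfies the hypothesis of Lemma 2 with $\theta=A/(4L)$.

Let $\tilde\pi_{z,\Lambda}$ and $\tilde\pi_{z,B_r(z)}$ denote the two predictors evaluated at $\tilde Y$ instead of $Y$. Define
$$\psi(x)=-\log\left(\Big(1-\frac1A\Big)x+\frac1{qA}\right),\qquad 0\le x\le1.$$
This function is $qA$-Lipschitz, takes values in $[0,qA]$, and satisfies $\psi(x)\le-\log x+2/A$.

The predictor $\tilde\pi_{z,\Lambda}$ uses only the conditioning variables in $h_j$, together with independent randomness. Conditional entropy is at most the expected logarithmic loss of any such predictor. Mixing this one with the uniform law, we obtain
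$$\mathbb E_E\,h_j\le\mathbb E\,\psi\big(\tilde\pi_{z,\Lambda}(T_z)\big). \tag{3}$$

Apply Lemma 2 with $D=\Lambda\setminus\{z\}$. Since $|D|\le9L^2$, we have $\mathbb E\varrho^2\le e^{A^2/\alpha}$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\psi\big(\tilde\pi_{z,\Lambda}(T_z)\big)
\le\mathbb E\,\psi\big(\tilde\pi_{z,B_r(z)}(T_z)\big)+qA\,e^{A^2/(2\alpha)}\sqrt\Delta. \tag{4}$$

Next, apply Lemma 2 with $D=B_r(z)\setminus\{z\}$. This time
$$\mathbb E(\varrho-1)^2\le e^{1/(\alpha A^4)}-1\le\frac2{\alpha A^4}.$$
The pair $(T_z,\pi_{z,B_r(z)})$ is a function of $(U,Y_z,Y_D)$. Therefore
$$\mathbb E\,\psi\big(\tilde\pi_{z,B_r(z)}(T_z)\big)
\le\mathbb E\,\psi\big(\pi_{z,B_r(z)}(T_z)\big)+\frac{q\sqrt{2/\alpha}}A
\le w(r)+\frac{2+q\sqrt{2/\alpha}}A. \tag{5}$$

The event $z_j\notin B_{L-r}$ has probability at most $2r/L=2A^{-3}$, and on it we use $h_j\le\log q$. Averaging (2) and inserting (3)–(5) gives
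$$g(2L)\le f(2L)-w(r)\le\frac{c_1}A+qA\,e^{A^2/(2\alpha)}\sqrt{w(2L)-w(r)}. \tag{6}$$

*Choice of scale:* Let $r_i=(2A^3)^i$ and $M=\lceil A^4e^{A^2/\alpha}\rceil$. For some $i<M$,
$$w(r_{i+1})-w(r_i)\le(\log q)/M.$$
Apply (6) with $r=r_i$. Since $g$ is nonincreasing, we get $g(r_M)\le c_2/A$. Moreover, $\log\log r_M\le c_3A^2$.

Given $r$, choose the largest integer $A\ge2/\alpha$ with $c_3A^2\le\log\log r$. If there is none, the bound $g\le\log q$ suffices. $\square$

**Theorem 1** *Let $U$ obey an area law, and let $W$ be admissible. There is a constant $c$, depending only on $\kappa$ and $W$, such that, for $r\ge3$,*
$$\mathbb E\big\|P(S_0\in\cdot\mid O,U_{B_r^c})-P(S_0\in\cdot\mid O_{B_r})\big\|\le c\,\varepsilon(r).$$

**Proof:** By (A2), the vectors $(W(F\mid s))_s$, with $F$ measurable, span the whole space. Choose finitely many sets $F$ whose vectors already span it, and let $\phi$ label the $q$ cells of the partition they generate. The quantized channel $W_\phi$ has linearly independent rows. Thus there is a constant $c_0$ such that, for all input laws $\rho,\rho'$,
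$$\|\rho-\rho'\|\le c_0\|\rho W_\phi-\rho'W_\phi\|. \tag{7}$$

Let $\rho^+$ and $\rho^-$ be the two conditional laws in the statement, but with $Y_0$ omitted from the conditioning. The corresponding laws of $T_0$ are $\rho^\pm W_\phi$. By (7) and Pinsker's inequality,
$$\mathbb E\|\rho^+-\rho^-\|\le c_0\sqrt{g(r)/2}.$$

Let $\rho^\pm_y$ be the Bayes updates on observing $Y_0=y$. The joint laws $\rho^\pm(s)W(dy\mid s)$ are at distance $\|\rho^+-\rho^-\|$, and their $y$-marginals are no further apart. By the triangle inequality,
$$\int\|\rho_y^+-\rho_y^-\|\,(\rho^+W)(dy)\le2\|\rho^+-\rho^-\|.$$
Take expectations and apply Proposition 1. The resulting constant depends only on $\kappa,\alpha,q,c_0$. $\square$

**Remark:** We will repeatedly use the following *sandwich property*. Suppose that the conditional laws of a variable given $\mathcal F^-\subseteq\mathcal F^+$ are at expected distance at most $\epsilon$. By Jensen's inequality, the same is true with any intermediate $\sigma$-algebra in place of $\mathcal F^+$. Any two intermediate conditional laws are therefore at expected distance at most $2\epsilon$.

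**Corollary 1** *Let $U$ obey an area law, and let $Y$ be obtained by passing each $U_z$ independently through an admissible channel. For every finite $V$, there is a constant $c$ such that*
$$\mathbb E\big\|P(U_V\in\cdot\mid Y,U_{B_r^c})-P(U_V\in\cdot\mid Y_{B_r})\big\|\le c\,\varepsilon(r),\qquad r\ge3.$$
*Consequently,*
$$\bigcap_r\sigma(Y,U_{B_r^c})=\sigma(Y). \tag{8}$$

**Proof:** Let $V\subseteq B_b$, and group the sites into translates of $B_b$. The grouped field obeys an area law by Lemma 1. The product channel is admissible, since tensor products preserve both (A1) and (A2). Apply Theorem 1 to the largest centered square of blocks inside $B_r$, and use the sandwich property. The radius of this square is at least a constant multiple of $r$ for large $r$, and bounded values of $r$ are absorbed into $c$.

Let $\mathcal T$ be the intersection in (8). Forward and reverse martingale convergence give $P(F\mid\mathcal T)=P(F\mid Y)$ for every cylinder event $F$ of $U$. Since $\sigma(Y)\subseteq\mathcal T$, this identity extends to all $F\in\sigma(U,Y)$. Now take $F\in\mathcal T$. $\square$

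Identity (8) is the property called *conditional mixing* in [10, Section 5]. Corollary 1 thus proves the conjecture made there for all stationary planar fields, with no monotonicity assumption.

The proof of Proposition 1 combines two earlier ideas. The chain rule (2) is of the kind used in the area theorem of coding theory [9]. The comparison between a boundary of size $L$ and fluctuations of size $\sqrt{|B_L|}$ is due to Imry and Ma [6]. It was made rigorous for spin systems with independent disorder by Aizenman and Wehr [1], and iterated-logarithm rates were obtained in that setting in [2, 3]. Here the disorder is the observation itself. It is dependent, may be discrete, and may impose hard constraints. Filling in the missing observations with artificial noise is what allows these cases to be treated.

## 3 The discrete Boolean model as a noisy field

**Definition 3** *Let $\bar G\subseteq B_a$ be nonempty, and let $\delta>0$. Let $(G_z)_{z\in\mathbb Z^2}$ be i.i.d. random subsets of $\bar G$, with*
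$$P(G_0=\emptyset)\ge\delta,\qquad P(G_0=\bar G)\ge\delta.$$
*Then*
$$X=\bigcup_z(z+G_z)$$
*will be called a **$(\bar G,\delta)$-Boolean model**. The sites with $G_z\ne\emptyset$ are its germs.*

**Remark:** This includes the stationary version of every Discrete Radial Boolean Random Set (DRBRS) of [12] with constant intensity $p\in(0,1)$. There the grains are the nested sets $nH$, for a structuring element $H$ containing the origin. If $\bar R$ is the largest radius with $f_R(\bar R)>0$, take $\bar G=\bar RH$ and $\delta=\min\{1-p,\,pf_R(\bar R)\}$. The definition also includes independent superpositions of finitely many arbitrary finite shapes, each with intensity in $(0,1)$. Convexity is not required.

The image $X$ is observed without noise. We will regard some of its grains as noise acting on the others. The generating functional shows that this noise can be inverted.

**Lemma 3** *Let $N$ be a random subset of a finite nonempty set $D$, with $P(N=\emptyset)\ge\alpha$ and $P(N=D)\ge\alpha$, where $\alpha>0$. Then the channel $S\mapsto S\cup N$, on subsets of $D$, is admissible. It satisfies (7), without quantization, with $c_0=3^{|D|}/\alpha$.*

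**Proof:** Condition (A1) holds with $\mu$ the point mass at $D$. For a signed measure $\rho$ on subsets of $D$, let
$$Q_\rho(K)=\sum_{S:\,S\cap K=\emptyset}\rho(S).$$
Then $Q_{\rho W}(K)=Q_\rho(K)\,P(N\cap K=\emptyset)$, so $|Q_\rho(K)|\le\alpha^{-1}\|\rho W\|_1$. The Möbius inversion formula of [12, Lemma 1] reads
$$\rho(S)=\sum_{K\subseteq S}(-1)^{|K|}Q_\rho\big((D\setminus S)\cup K\big).$$
There are $3^{|D|}$ pairs $K\subseteq S\subseteq D$. Hence $\|\rho\|_1\le3^{|D|}\alpha^{-1}\|\rho W\|_1$, which gives both (A2) and (7). $\square$

**Theorem 2** *Let $X$ be a $(\bar G,\delta)$-Boolean model, and let $V\subset\mathbb Z^2$ be finite and nonempty. There is a constant $c$, depending only on $\bar G,\delta,V$, with the following property. For every $r\ge3$ and every $\sigma$-algebra $\mathcal F$ such that*
$$\sigma(X\cap B_r)\subseteq\mathcal F\subseteq\sigma(X,G_{B_r^c}),$$
*we have*
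$$\mathbb E\big\|P(G_V\in\cdot\mid\mathcal F)-P(G_V\in\cdot\mid X\cap B_r)\big\|\le c\,\varepsilon(r).$$
*In particular,*
$$\bigcap_r\sigma(X,G_{B_r^c})=\sigma(X).$$

**Proof:** Let $V\subseteq B_b$, let $D=V\oplus\bar G$ be the Minkowski sum, and put $\ell=2(a+b)+1$. The cells $\ell z+B_{a+b}$ tile the lattice. Call the grains at the sites of $V+\ell\mathbb Z^2$ *distinguished*. The distinguished grains of cell $z$ lie in $\ell z+D$, which is contained in that cell.

Let $X^\circ$ be the union of all the undistinguished grains. Let $U_z$ list the undistinguished variables $G_x$ with $x\in\ell z+B_{2a+b}$. Then $U_z$ determines $X^\circ$ in cell $z$. By Lemma 1, $U$ obeys an area law whose constant depends only on $a$ and $b$.

In coordinates centered at cell $z$, define
$$S_z=X^\circ\cap D,\qquad C_z=X^\circ\cap(B_{a+b}\setminus D),\qquad Y_z=X\cap D.$$
Then $O_z$ is exactly the image in cell $z$. Moreover, $Y_z=S_z\cup N_z$, where $N_z$ is the union of the distinguished grains of the cell. The $N_z$ are i.i.d. and independent of $U$. Lemma 3 applies with $\alpha=\delta^{|V|}$, and so does Theorem 1.

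Let $t$ be the largest integer such that $\ell t+a+b\le r$. We may assume that $t\ge3$. Let $\mathcal F^-=\sigma(O_{B_t})$. Let $\mathcal F^+$ be generated by $O$, by $U_{B_t^c}$, and by the distinguished grains of the cells indexed by $B_t^c$. Then
$$\mathcal F^-\subseteq\sigma(X\cap B_r)\subseteq\mathcal F\subseteq\mathcal F^+.$$

Given $(U,Y)$, the distinguished grains of different cells are independent, and the law of those in cell $z$ depends only on $(S_z,Y_z)$. This has two consequences. First,
$$P(S_0\in\cdot\mid\mathcal F^+)=P(S_0\in\cdot\mid O,U_{B_t^c}).$$
Second, the laws of $G_V$ given $\mathcal F^\pm$ are obtained from those of $S_0$ by applying the same kernel, $P(G_V\in\cdot\mid S_0,Y_0)$.

A kernel does not increase total variation distance. The bound therefore follows from Theorem 1 and the sandwich property. The last assertion follows as in Corollary 1. $\square$

**Remark:** For a fixed model, martingale convergence alone shows that $P(G_V\in\cdot\mid X\cap B_r)$ tends to $P(G_V\in\cdot\mid X)$. It gives no rate, no uniformity in the intensity, and no control of the hidden boundary data. Theorem 2 supplies all three.

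## 4 Statistical inference of the germs

The model of [12] has germs only inside a finite window, and its image is clipped to that window. Thus the observation is
$$X^{(N)}=B_N\cap\bigcup_{z\in B_N}(z+G_z).$$

Fix a finite set of decisions and a loss, with values in $[0,1]$, for estimating a single $G_z$. One example is the error in deciding whether $z$ is a germ and, if so, what its radius is. Let $\mathcal R_N$ be the smallest expected loss per site of $B_N$, over all estimators based on $X^{(N)}$, with no restriction on computation. Let $\mathcal R^{(r)}$ be the Bayes risk for estimating $G_0$ from $X\cap B_r$.

**Corollary 2** *For a $(\bar G,\delta)$-Boolean model, $r\ge3$ and $N\ge1$,*
$$|\mathcal R_N-\mathcal R^{(r)}|\le c\,\varepsilon(r)+\frac{2(r+2a)}N, \tag{9}$$
*where $c$ depends only on $\bar G$ and $\delta$. Applying the radius-$r$ Bayes rule at every site gives an estimator whose risk exceeds $\mathcal R_N$ by at most the right hand side of (9).*

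*The limit $\mathcal R=\lim_N\mathcal R_N$ exists. It is a continuous function of the law of $G_0$ wherever $P(G_0=\emptyset)$ and $P(G_0=\bar G)$ are positive.*

**Proof:** Suppose that $B_{r+2a}(z)\subseteq B_N$. Then $X^{(N)}$ agrees with $X$ on $B_{r+a}(z)$, and outside this square it is a function of $G_{B_r(z)^c}$. Theorem 2 therefore applies at $z$, with $\mathcal F=\sigma(X^{(N)})$.

The minimum posterior expected loss is a 1-Lipschitz function of the posterior law. Hence the optimal risk at $z$ lies in $[\mathcal R^{(r)}-c\varepsilon(r),\mathcal R^{(r)}]$, while the local rule has risk $\mathcal R^{(r)}$. The remaining sites form a fraction at most $2(r+2a)/N$ of the window. This proves both bounds.

Letting $N\to\infty$ and then $r\to\infty$ shows that $\mathcal R$ exists, and that $|\mathcal R-\mathcal R^{(r)}|\le c\varepsilon(r)$. Each $\mathcal R^{(r)}$ is a finite sum of minima of polynomials in the law of $G_0$. The convergence is locally uniform, so $\mathcal R$ is continuous. $\square$

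A rule with a finite window is a finite combination of hit-or-miss transforms [11]. For any prescribed accuracy, there is thus a Morphological operator which recovers the germs and radii with nearly optimal risk in large windows. Once its look-up table has been computed, its running time is linear in the number of pixels. One window size serves for all intensities in a given compact subset of $(0,1)$. Furthermore, the optimal risk has no jump at any intensity in $(0,1)$.

### 4.1 Concatenated codes as a method of showing that the area law threshold is sharp

We now show that, under an area law alone, the conclusion of Corollary 1 does not extend to higher dimensions. The construction is a recursive form of code concatenation [5]. In this subsection, $B_r$ denotes a cube in $\mathbb Z^d$.

**Theorem 3** *Let $d\ge2$ and $0<\epsilon<1/2$. There is a stationary, finite-valued field $U$ on $\mathbb Z^d$ such that, for some $\kappa$ and every cube $\Lambda$ of side $L$,*
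$$\mathsf I(U_\Lambda;U_{\Lambda^c})\le
\begin{cases}\kappa L^{1+\epsilon},&d=2,\\ \kappa L^{d-1},&d\ge3,\end{cases}$$
*and such that (8) fails when $Y$ is obtained by erasing each site independently with probability $1/2$.*

**Proof:** Put $b=2^d$ and $\lambda=2^{d/2+\epsilon}$, so that $\sqrt b<\lambda<b-1$. For a large integer $m$, let
$$L_k=2^km,\qquad s_k=\lceil\lambda^km^d\rceil.$$
Constants $c$ in this proof depend only on $d$ and $\epsilon$.

*Construction:* Let $\omega$ be a uniformly random sequence of nested grid tilings of $\mathbb Z^d$, with cubes of sides $L_0,L_1,\dots$ We call these cubes blocks. Each block of level $k+1$ has $b$ children. Almost surely, the blocks containing the origin exhaust the lattice.

For $x\in\mathbb F_2^{\mathbb Z^d}$, the *state* of a level-0 block is its vector of $s_0$ bits. If $v$ is the concatenation of the states of the children of a level-$(k+1)$ block, its state is $M_kv\in\mathbb F_2^{s_{k+1}}$. We also impose the *check* $\Pi_kv=0$, where $\Pi_k$ has $t_k$ rows. The matrices are chosen below. Given $\omega$, let $x$ have the Haar law on the group of configurations satisfying all checks.

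Define a marker $a_z\in\{0,1,2\}$. It is zero unless $z$ is the least corner of a block. In that case it records the parity of the highest level at which this holds, which is almost surely finite. Set $U_z=(x_z,a_z)$. This field is stationary.

The markers outside any finite set determine $\omega$. Indeed, the nonzero markers identify the level-0 grid. Among the $b$ cosets of $L_{k+1}\mathbb Z^d$ formed by the level-$k$ corners, only the level-$(k+1)$ corners carry both nonzero markers infinitely often.

*Choice of the matrices:* Call a vector on a block *invisible* if it is supported on erased sites and satisfies the checks of the block and all its descendants. The states of the invisible vectors form a subspace. Let $D_k$ be its dimension for a level-$k$ block. Then $D_0$ is Binomial$(s_0,1/2)$.

If the children of a block have subspaces $N_1,\dots,N_b$, these are i.i.d. The subspace of the block is
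$$M_k(N\cap\ker\Pi_k),\qquad N=N_1\oplus\dots\oplus N_b.$$
Call the block *good* if

1. $M_k$ is injective on $N\cap\ker\Pi_k$;
2. $\Pi_k$ is injective on each $N_i$;
3. $\Pi_k$ maps the sum of any $b-1$ of the $N_i$ onto $\mathbb F_2^{t_k}$.

Write $e_k=\|D_k-s_k/2\|_{L^2}$. We choose the matrices inductively so that
$$e_{k+1}\le\sqrt b\,e_k+c,\qquad
P(\text{a given level-}(k+1)\text{ block is not good})\le\frac c{s_0}\Big(\frac b{\lambda^2}\Big)^k. \tag{10}$$
Since $e_0=\sqrt{s_0}/2$, the first inequality at the preceding levels gives $e_k\le b^{k/2}\sqrt{s_0}$, provided $m$ is large.

Set $t_k=\lfloor b\,\mathbb ED_k-s_{k+1}/2\rfloor$. As $m\to\infty$, the ratio $t_k/s_k$ tends to $(b-\lambda)/2$, uniformly in $k$.

For the moment, take $M_k$ and $\Pi_k$ to be independent uniform binary matrices. The rank of a uniform $u\times v$ binary matrix falls short of $\min(u,v)$ by at least $j\ge1$ with probability at most $2^{1-j-|u-v|}$. This follows by counting nonzero kernel vectors of the matrix or its transpose. Consequently, $D_{k+1}$ differs from
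$$\min\{s_{k+1},(\dim N-t_k)_+\}$$
by an error of mean square at most $c$. The displayed quantity is within $\sqrt b\,e_k+1$ of $s_{k+1}/2$ in $L^2$.

Next, we have $1<b-\lambda<b-1$. Hence there is $\theta>0$ with the following property, for large $m$. Suppose that $|\dim N_i-s_k/2|\le\theta s_k$ for all $i$. Then the dimension inequalities needed for conditions 2 and 3 hold with a margin of $\theta s_k$. Given condition 3, the kernel in condition 1 has dimension $\dim N-t_k\le s_{k+1}-\theta s_k$. By Chebyshev's inequality, the probability that the block is not good is at most
$$\frac{b\,e_k^2}{\theta^2s_k^2}+(2b+1)2^{-\theta s_k}\le\frac c{s_0}\Big(\frac b{\lambda^2}\Big)^k.$$

By Markov's inequality, there is a deterministic pair $(M_k,\Pi_k)$ for which both this probability and the mean square error are at most three times their averages. This proves (10).

*Failure of (8):* Let $\mathcal E$ be the event that the origin is erased and that all blocks of positive level containing it are good. It depends only on $\omega$ and the erasure pattern. By (10), $P(\mathcal E)>0$ for large $m$.

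On $\mathcal E$, the unit vector at the origin is invisible in its level-0 block. By condition 3, it extends to an invisible vector on each successive ancestor. Thus there is a configuration $y$ which satisfies all checks, is supported on erased sites, and has $y_0=1$. Adding $y$ preserves both the Haar law and the observation. Hence $x_0$ is conditionally uniform given $(\omega,Y)$.

Now suppose that two configurations satisfy all checks, and agree at all unerased sites and outside $B_r$. Their difference is supported in a block $Q$ containing the origin. On $\mathcal E$, condition 2 at the parent of $Q$ forces the state of this difference in $Q$ to vanish. Condition 1 then forces the states of its children to vanish. Descending toward the origin, we find that the two configurations agree there.

It follows that $\mathcal E\cap\{x_0=1\}$ belongs to $\sigma(Y,U_{B_r^c})$ for every $r$, but not to $\sigma(Y)$.

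*Information bound:* Given $\Lambda$, let $k$ be the smallest level with $L_k>L$. Let $\Gamma$ consist of the position of the level-$k$ grid, the markers in $\Lambda$, the states of the maximal blocks contained in $\Lambda$, and the bits of $\Lambda$ outside these blocks.

The checks above a block depend on its contents only through its state. Therefore $U_\Lambda$ and $U_{\Lambda^c}$ are conditionally independent given $\Gamma$, and their mutual information is at most $\mathsf H(\Gamma)$.

The grid position has entropy $d\log L_k$, and it determines all but at most one of the markers in $\Lambda$. A maximal level-$j$ block lies within distance $L_{j+1}$ of the boundary of $\Lambda$, so there are at most $c(L/L_j)^{d-1}$ such blocks. There are at most $cmL^{d-1}$ remaining bits. With $m$ fixed, we obtain
$$\mathsf H(\Gamma)=O\Big(L^{d-1}\sum_{j=0}^{k}\big(\lambda/2^{d-1}\big)^j\Big).$$
The sum is bounded if $d\ge3$, and is $O(L^\epsilon)$ if $d=2$. $\square$

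## 5 Conclusions

For a stationary planar DRBRS with bounded radii, the image may leave the germs ambiguous, but the information that it does carry about an individual germ is local at every intensity in $(0,1)$. Morphological operators can therefore approach the Bayes risk of germ recovery, and this risk is continuous in the intensity. The same locality holds for every stationary, finite-valued, finite-range planar Markov field observed through an admissible channel.

The rate obtained is slow, and we do not claim that it is optimal. The boundary data in our theorems are the true hidden values, so the results do not concern arbitrary boundary conditions. Finally, the fields of Theorem 3 are not claimed to be Markov or Boolean. Whether a three-dimensional Boolean model can have an exceptional intensity is not settled here.
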